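# Min-Cost Flow on Minor-Closed Network Classes Has No NC versus P-Complete Dichotomy, Unless SC ⊆ NC or P ⊆ polyL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the parallel complexity of min-cost flow, with bounds and costs written in binary, depends on the underlying graph. We define minor-closed classes $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ of treewidth at most three, starting from the series-parallel graphs. On $\mathcal G_d$, an instance of length $N$ can be solved in polylogarithmic time with $2^{O(\log^{d+1}N)}$ processors. For $d\ge1$ the same problem is hard for $\mathrm{SC}^d$, the class defined by simultaneous polynomial time and $O(\log^d n)$ space. Hence, unless SC ⊆ NC or all of P has polylogarithmic-space algorithms, there is a minor-closed class on which min-cost flow is neither in NC nor P-hard. Under the stronger hypothesis that repeated squaring is nearly the best way to parallelize SC, the exponent $d+1$ is optimal for $d\ge1$, and adding one vertex to series-parallel networks already takes the problem out of NC.

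## 1 Introduction

A *network* $G$ is a directed multigraph with two terminals, a source $s$ and a sink $t$. Each edge $e$ has bounds $l(e)\le u(e)$ and a cost $c(e)$. These are rationals of either sign, written in binary. A *flow* $f$ satisfies $l\le f\le u$ and is conserved at every vertex other than $s$ and $t$. Its *value* is the net amount leaving $s$, and its *cost* is $c\cdot f$.

Let $\varphi_G(x)$ be the least cost of a flow of value $x$, or $+\infty$ if there is none. The *min-cost flow problem* asks for $\varphi_G(x)$. The function $\varphi_G$ is convex and piecewise linear, and the list of its pieces is the *flow list* of $G$.

We write $m$ for the number of edges and $N$ for the input length. Reversing an edge while negating its range and cost changes nothing, so we specify classes of networks by their undirected graphs. Parallel algorithms are deterministic PRAM algorithms charged for bit operations.

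### 1.1 Previous Work

Maximum flow is P-complete [10], and so is approximating the cost of a min-cost maximum flow [20]. The usual response has been to restrict the network. Maximum flow is in NC on every class of bounded treewidth [12]. Planar min-cost flow is in NC when the data are polynomially bounded [18].

For series-parallel networks, Booth and Tarjan [3] compute the flow list in $O(m\log m)$ time. Jain and Chandrasekharan [14] proposed to parallelize this by tree contraction [1]. Their contraction step assumes that parallel composition distributes over series composition (Lemma 2.2 of [14]):
$$A\odot_p(B\odot_s C)=(A\odot_p B)\odot_s(A\odot_p C).$$
This fails for costs. If $A$ is an edge with bounds $[0,1]$ and cost 1, and $B$ and $C$ have bounds $[0,0]$, then one unit costs 1 on the left and 2 on the right. The case $d=0$ of Theorem 2.9 below recovers membership in NC, though not their processor bound.

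Zadeh [21] showed that flow lists of general networks can be exponentially long. Disser and Skutella [7] encoded NP-hard problems in such lists. Mulmuley [16] turned long lists into lower bounds on parallel time, in a model without bit operations. For parametric shortest paths the worst-case number of pieces is $n^{\Theta(\log n)}$ [5, 11]. At such lengths Mulmuley's method gives only polylogarithmic lower bounds.

The class $\mathrm{SC}^d$ consists of the languages decided by a deterministic machine that uses both polynomial time and $O(\log^d n)$ space. Its union over $d$ is SC, and polyL denotes polylogarithmic space. Whether SC ⊆ NC is a classical open problem [6]. Neither this inclusion nor P ⊆ polyL is expected to hold.

We extend the series-parallel grammar by one operation. Networks of *level* $d$ are defined as follows.

1. A single edge has level $d$, for every $d\ge0$.
2. A series or parallel composition of two networks of level $d$ has level $d$.
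3. (*Forest composition*, $d\ge1$.) Take a loopless multigraph, the *skeleton*, with two vertices $s,t$ whose deletion leaves a forest. Replace each edge by a network of level $d-1$, identifying its terminals with the ends of the edge. The result has level $d$.

Let $\mathcal G_d$ consist of all minors of the graphs of level-$d$ networks. A skeleton together with an edge $st$ has treewidth at most three, and gluing along edges preserves this bound. So every graph in $\mathcal G_d$ has treewidth at most three.

### 1.2 Discussion and Merits of the Results

Restricting the network suggests the goal of sorting graph classes into those where min-cost flow is in NC and those where it is P-complete. We show that, under standard assumptions, there is a third possibility.

- On $\mathcal G_d$, polylogarithmic time and $2^{O(\log^{d+1}N)}$ processors suffice (Theorem 2.9). So the problem is not P-hard there unless P ⊆ polyL.
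- On $\mathcal G_d$ with $d\ge1$, the problem is hard for $\mathrm{SC}^d$ (Theorem 2.4). In particular it is not in NC on $\mathcal G_2$ unless $\mathrm{SC}^2\subseteq\mathrm{NC}$. Maximum flow is in NC on all these classes [12].
- Under hypothesis (H) below, the exponent $d+1$ is optimal for $d\ge1$. Under (H), the problem is also outside NC on *apex series-parallel* graphs, those in which deleting one vertex leaves treewidth at most two (Theorem 2.6).

Repeated squaring of the transition table decides any language in $\mathrm{SC}^k$ in polylogarithmic time with $2^{O(\log^k n)}$ processors. We introduce the following quantitative strengthening of SC ⊄ NC.

**(H)** There is no $\delta>0$ such that, for all large $k$, every language in $\mathrm{SC}^k$ can be decided in polylogarithmic time with $2^{O(\log^{(1-\delta)k}n)}$ processors.

The lower bounds use a flow list as a lookup table. Forest compositions give small networks whose tables are indexed by polylogarithmically many digits. A flow list is monotone, so each table entry appears as a small perturbation of a large linear term. Series and parallel composition then feed one table into another. Intermediate results are cancelled by computing them a second time, an idea taken from Bennett's reversible simulation [2]. The numbers in the resulting networks have polynomially many bits.

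The upper bound combines tree contraction, Sauer's lemma [19] and the doubling argument of Gusfield [11].

## 2 Min-Cost Flow on Networks of Bounded Level

Throughout, $d$ is fixed and hidden constants may depend on it.

### 2.1 Operating Points

We use the electrical view of Minty [15]. Given vertex potentials $\pi$, the *drop* on an edge $(v,w)$ is $\pi(v)-\pi(w)$. Edge values $l\le f\le u$ are *in kilter* with $\pi$ if $f(e)=u(e)$ whenever the drop exceeds $c(e)$, and $f(e)=l(e)$ whenever the drop is less than $c(e)$.

Call $(p,x)$ an *operating point* of $G$ if some flow of value $x$ is in kilter with potentials satisfying $\pi(s)-\pi(t)=p$. By linear programming duality, this means that $p$ is a subgradient of $\varphi_G$ at $x$. We use four facts.

- Operating points can be glued. Suppose the edges of a graph are replaced by networks. If a flow and potentials on the graph put each of these networks at an operating point, they give an operating point of the whole.
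- Multiplying all bounds by a positive constant multiplies the second coordinate of every operating point by that constant.
- An axis-parallel segment between two operating points consists of operating points.
- Any points $(p_1,x_1)\le\dots\le(p_k,x_k)$, ordered in both coordinates, are operating points of a bundle of $k$ parallel edges. Take one edge with bounds $[x_1,x_1]$ and, for each $i<k$, an edge with bounds $[0,x_{i+1}-x_i]$ and cost $p_i$.

Let $a$ range over $\{0,1,2\}^b$, and let $U,V$ be positive vectors of length $b$. We define two kinds of network with *weights* $U,V$, *perturbation* $F$ and *tolerance* $\rho$. Each must have the stated operating points for all $a$ and all $|r|\le\rho$.

$$\textbf{flow table:}\quad (U\cdot a+r,\ \ V\cdot a+F(a))$$
$$\textbf{price table:}\quad (U\cdot a+F(a),\ \ V\cdot a+r)$$

A vector $U$ is *$K$-steep* if $U_i\ge KU_{i+1}$ for all $i<b$. If $K\ge8$, then $0\le U\cdot a\le 3U_1$. Also $U\cdot a$ increases by at least $5U_b/7$ from one string to the next in lexicographic order.

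A function $F(a)=\sum_iF_i(a_i)$ is called *separable*, and we put $\|F\|=\sum_i\max|F_i|$.

### 2.2 Long Flow Lists from Small Networks

Fix an integer $J\ge1$ and put $K_d=8\cdot2^{d(J+3)}$. In the next two lemmas $K=K_d$, $b\le J^{d+1}$, and $U,V$ are $K$-steep vectors of length $b$.

**Lemma 2.1** *Let $F$ be separable.*

1. *If $\|F\|\le V_b/K$, there is a flow table with weights $U,V$, perturbation $F$ and tolerance $U_b/K$.*
2. *If $\|F\|\le U_b/K$, there is a price table with weights $U,V$, perturbation $F$ and tolerance $V_b/K$.*

*Both have level $d$ and $2^{O(J)}$ edges.*

**Lemma 2.2** *Let $d\ge1$, and let $F,E$ be separable with $\|F\|\le U_b/K$ and $\|E\|\le V_b/K$. There are two networks with $2^{O(J)}$ edges, the low and the high follower, with the following properties. Each is a forest composition of networks of level $d-1$, and its forest is a tree with a root $z$. Suppose that*
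$$|p-U\cdot a|\le 2U_b/K,\qquad |x|\le V_b/K,\qquad L=(U\cdot a+F(a))/2.$$
*Then each follower has edge values and potentials in kilter, with $\pi(s)=p$ and $\pi(t)=0$, that send $(V\cdot a+E(a))/2$ units from $s$ to $t$ and also satisfy:*

1. *in the low follower, $\pi(z)=L$, and $x$ further units go from $z$ to $t$;*
2. *in the high follower, $\pi(z)=p-L$, and $x$ further units go from $s$ to $z$.*

We call $x$ the *load* of the follower.

**Proof:** We prove both lemmas by induction on $d$.

*Tables of level 0.* The required operating points form $3^b$ axis-parallel segments. Since $5/7>2/8$, their endpoints are ordered in both coordinates. A bundle of at most $2\cdot3^J$ edges realizes them.

*Followers from tables of level $d-1$.* Put $K'=K_{d-1}$. Cut the digit positions into $k\le J$ consecutive blocks, each of length at most $J^d$. A superscript $j$ denotes restriction to block $j$. Let $\alpha_j$ and $\beta_j$ be the last entries of $U^j$ and $V^j$, and put $n_j=2^{k-j+1}$.

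The *high* vertex of height 0 is $s$, and the *low* vertex of height 0 is $t$. A high or low vertex $v$ of height $j\ge1$ has one high child and one low child, both of height $j-1$. Apart from $s$ and $t$, no vertex is shared. The root $z$ has height $k$, and its type is that of the follower.

The vertex $v$ owns two tables of level $d-1$. One is directed from its high child to $v$, and the other from $v$ to its low child. Both have weights $U^j/2$ and $V^j/n_j$. The table at the child of the same type as $v$ is a price table with perturbation $F^j/2$. The other is a flow table with perturbation $E^j/n_j$. These tables exist by induction.

Put
$$L_j=\tfrac12\sum_{i\le j}\bigl(U^i\cdot a^i+F^i(a^i)\bigr),\qquad w_j=\bigl(V^j\cdot a^j+E^j(a^j)\bigr)/n_j .$$
Give the low vertices of height $j$ potential $L_j$, and the high ones potential $p-L_j$.

There is a path of price tables from $s$ to each high vertex, and from each low vertex to $t$. For every $v$ of height $j\ge1$, send $w_j$ units along such a path from $s$ to its high child, then through $v$ to its low child, and then along such a path to $t$. Send the load along the path of price tables of $z$. There are $n_j/2$ vertices of height $j$, so the totals are as claimed.

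A flow table of height $j$ carries exactly $w_j$. Its drop is $p-L_j-L_{j-1}$, which differs from $U^j\cdot a^j/2$ by at most
$$|p-U\cdot a|+\sum_{i>j}U^i\cdot a^i+\|F\|\ \le\ 6\alpha_j/K\ \le\ \alpha_j/(2K').$$
This is within its tolerance.

A price table of height $j$ has exactly the required drop $L_j-L_{j-1}$. Besides $w_j$, it carries only amounts sent for ancestors of its owner, at most one per height, and possibly the load. The deviation is at most
$$\sum_{i>j}V^i\cdot a^i+\|E\|+|x|\ \le\ 5\beta_j/K\ \le\ \beta_j/(n_jK').$$
This too is within tolerance, and Lemma 2.2 follows by gluing.

*Tables of level $d$.* Take a high and a low follower with common terminals, and add an edge from the high root to the low root. The result is a forest composition.

For a flow table, let $E$ be the desired perturbation, put $F=0$, and give the new edge bounds $[0,0]$. It is in kilter at every drop, and both loads are zero.

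For a price table, put $E=0$ and give the new edge cost 0 and bounds $\pm V_b/K$. At $p=U\cdot a+F(a)$ its drop is $p-2L=0$. It can therefore carry any $|r|\le V_b/K$, and we take $r$ as the load of both followers. ♣

### 2.3 Sequential Computation by Series and Parallel Composition

A *step* of width $S$ is a map from $\{0,1,2\}^S$ to itself in which each output digit is a sum of two $\{0,1\}$-valued functions, each depending on one input digit. The identity is a step.

Let the digits 0 and 1 represent the bit 1, and let the digit 2 represent the bit 0. The sum of two bits then represents their NAND. So a layer of NAND gates, copies and constants is a step.

If $g$ is a composition of steps and $a$ has at least $S$ digits, $g(a)$ means $g$ applied to the last $S$ digits of $a$. Put $K=K_d$, $\tau_0=K$ and $\tau_{h+1}=2\tau_h^2K^S$. Then $\log\tau_h=O(2^hSJ)$.

**Lemma 2.3** *Let $g$ be a composition of $2^h$ steps. Let $b\ge S$ and $b+hS\le J^{d+1}$. Let $U,V$ be $K$-steep of length $b$, and let $W\in\mathbb Q^S$.*

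1. *If $2\|W\|_1\le V_b/\tau_h$, there is a flow table with weights $U,V$, perturbation $W\cdot g(a)$ and tolerance $U_b/\tau_h$.*
2. *If $2\|W\|_1\le U_b/\tau_h$, there is a price table with weights $U,V$, perturbation $W\cdot g(a)$ and tolerance $V_b/\tau_h$.*

*Both have level $d$ and $3^h2^{O(J)}$ edges.*

**Proof:** For $h=0$ the perturbation is separable with norm at most $2\|W\|_1$, so Lemma 2.1 applies.

Assume the lemma for $h$. We build a price table for $h+1$. Write $g=g''\circ g'$, where each factor has $2^h$ steps. Put $y=g'(a)$, $\tau=\tau_h$ and
$$U'=\frac{U_b}{2\tau}(K^{-1},\dots,K^{-S}),\qquad V'=\frac{V_b}{2\tau}(K^{-1},\dots,K^{-S}).$$
The concatenations $(U/2,U')$ and $(V/2,V')$ are $K$-steep. We have $\|U'\|_1\le U_b/(14\tau)$ and $U'_S/\tau=U_b/\tau_{h+1}$, and likewise for $V'$. The induction hypothesis therefore supplies three networks.

| Network | Kind | Weights | Map | Output vector |
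|---|---|---|---|---|
| $G_1$ | price table | $(U/2,U'),\ (V/2,V')$ | $g''$ | $W$ |
| $G_2$ | flow table | $U/2,\ V/2$ | $g'$ | $-V'$ |
| $G_3$ | price table | $U/2,\ V$ | $g'$ | $-U'$ |

Let $|r|\le V_b/\tau_{h+1}$, and put $q=U\cdot a/2+U'\cdot y+W\cdot g(a)$. At the string $(a,y)$, the table $G_1$ has the operating point
$$(q,\ V\cdot a/2+V'\cdot y+r).$$
Since $|q-U\cdot a/2|\le2\|U'\|_1+2\|W\|_1\le U_b/(2\tau)$, the table $G_2$ has the operating point
$$(q,\ V\cdot a/2-V'\cdot y).$$
Their parallel composition thus has the operating point $(q,\ V\cdot a+r)$. At the same flow value, $G_3$ has the operating point
$$(U\cdot a/2-U'\cdot y,\ V\cdot a+r).$$
Adding the drops shows that $(G_1\odot_pG_2)\odot_sG_3$ has the operating point $(U\cdot a+W\cdot g(a),\ V\cdot a+r)$, as required.

For a flow table, exchange the two coordinates, the two kinds of table, and the operations $\odot_s$ and $\odot_p$. ♣

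Now take a language in $\mathrm{SC}^k$, $k\ge1$, and an input word of length $n$. The computation is simulated by a logspace-constructible layered circuit of polynomial size and width $S=O(\log^kn)$, with the input bits as constants [17]. We obtain $2^h$ steps, $h=O(\log n)$, whose composition $g$ maps the zero string to a string whose first digit is the answer $\eta\in\{0,1\}$.

Apply part 1 of Lemma 2.3 with
$$b=S,\qquad U=V=(K^S,\dots,K),\qquad W=\Bigl(\frac{K}{2\tau_h},0,\dots,0\Bigr),\qquad J=\bigl\lceil (S(h+1))^{1/(d+1)}\bigr\rceil. \tag{1}$$
Divide all bounds by $W_1$. At $a=0$, the pair $(r,\eta)$ is an operating point for all $r$ near zero. So $\eta$ is the unique minimizer of $\varphi_G$.

The network has $3^h2^{O(J)}$ edges, and its numbers have $O(2^hSJ)$ bits. An edge is specified by $O(h+J)$ bits that record the choices made in the recursions. Every weight, tolerance and nonzero entry of an output vector is a signed power of two, whose exponent can be recomputed from these choices. The data of the edge are sums of polynomially many such terms. Hence the network can be written down in space $O(h+J+\log n)$.

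When $k=d$ we have $J=O(\log n)$, which proves:

**Theorem 2.4** *Let $d\ge1$. For every language in $\mathrm{SC}^d$ there is a logspace map from words to networks $G$ of level $d$ such that a word is accepted exactly when $\varphi_G(1)<\varphi_G(0)$.*

### 2.4 Series-Parallel Networks with One Extra Vertex

A level-1 table from Lemma 2.1 has treewidth at most two once its sink is deleted. We now rearrange the simulation so that all such tables share their sink.

Put $K=K_1\ge128$, $\theta_0=K$ and $\theta_{h+1}=\theta_h^2K^{J^2+1}$. Assume $S\ge2$.

**Lemma 2.5** *Let $g$ be a composition of $2^h$ steps, let $g_\nu$ be one of its output digits, and let $\sigma=\pm1$. Let $b\ge S$ and $b+hS\le J^2$, and let $U$ be $K$-steep of length $b$. For some $K$-steep $V$ there is a flow table $G$ with weights $U,V$, perturbation $\sigma g_\nu(a)$ and tolerance $U_b/\theta_h$, such that $G-t$ has treewidth at most two. It has $2^{O(h\log S+J)}$ edges.*

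**Proof:** For $h=0$, use Lemma 2.1 with $d=1$ and $V=(2K^b,\dots,2K)$.

For the step from $h$ to $h+1$, write $g=g''\circ g'$, $y=g'(a)$ and $\theta=\theta_h$. Put
$$Z=\frac{U_b}{K}(K^{-1},\dots,K^{-b}),\qquad U'=\frac{Z_b}{\theta}(K^{-1},\dots,K^{-S}).$$
Let $|r|\le U_b/\theta_{h+1}$, which is at most $U'_S/\theta$. Introduce vertices $z_0,\dots,z_S$ and use the potentials
$$\pi(t)=0,\qquad \pi(s)=U\cdot a+r,\qquad \pi(z_i)=U\cdot a/2+r+\sum_{j\le i}U'_jy_j .$$
Note that
$$|r|+2\|U'\|_1\le Z_b/(2\theta)\le\min\{Z_b/8,\ U_b/(2\theta)\}. \tag{2}$$

The network has six kinds of parts, where $i$ runs from 1 to $S$. The first three come from the induction hypothesis, with their bounds rescaled.

1. From $z_i$ to $t$, a table for $-y_i$ with first weight vector $U/2$. By (2) it carries $A_i\cdot a-K^{-i}y_i$, for some $K$-steep $A_i$.

2. From $z_S$ to $t$, a table for $\sigma g''_\nu$ with weights $(U/2,U')$ and $(B,B')$, scaled by $\varepsilon$. It carries
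$$x^*=\varepsilon\bigl(B\cdot a+B'\cdot y+\sigma g_\nu(a)\bigr).$$
Here $\varepsilon$ is the largest power of two with $\varepsilon(3B_1+2)\le K^{-S-1}$. Thus $|x^*|\le K^{-S-1}$ and $\varepsilon B'_i<K^{-i}$.

3. From $s$ to $t$, a table for $+y_i$ with first weight vector $U$. It carries $C_i\cdot a+(K^{-i}-\varepsilon B'_i)y_i$, for some $K$-steep $C_i$.

4. Cut the $b$ positions into at most $J$ blocks of length at most $J$. For each $i$ and each block $j$, take a high follower with first weight vector $U$ and $F(a)=-2Z^j\cdot a^j$. This has norm at most $U_b/K$, and the root has potential $U\cdot a/2+r+Z^j\cdot a^j$. Join the root to $z_i$ by an unperturbed level-0 flow table with weights $Z^j,A_i^j$. By (2), these tables together deliver exactly $A_i\cdot a$ to $z_i$.

5. From $z_i$ to $z_{i-1}$, an unperturbed level-0 price table on one digit, with weights $U'_i$ and $K^{-i}$. Its drop is $U'_iy_i$. Conservation requires it to carry $\sum_{j\ge i}K^{-j}y_j-x^*$. This differs from $K^{-i}y_i$ by at most $4K^{-i-1}$, which is below its tolerance $K^{-i}/8$.

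6. A high follower with root $z_0$, first weight vector $U$ and $F=0$. Its load is $x^*-\sum_iK^{-i}y_i$.

All followers have $d=1$ and $E=0$. Their second weight vector is $\omega(K^b,\dots,K)$, where $\omega$ is the least power of two exceeding $1+3\max_i(A_i)_1$. Every load is then within the limit of Lemma 2.2, so all parts are in kilter.

In the total flow leaving $s$, the terms in $y$ from parts 3 and 6 cancel. What remains is $V\cdot a+\varepsilon\sigma g_\nu(a)$, where $V$ is a sum of $K$-steep vectors and hence $K$-steep. Dividing all bounds by $\varepsilon$ gives the required table.

With $s$ and $t$ deleted, parts 4 to 6 form a tree with parallel edges. Restoring $s$ gives treewidth at most two. With $t$ deleted, each table from parts 1 to 3 meets the rest in one vertex, so the bound persists. Each stage uses $2S+1$ smaller tables and $2^{O(J)}$ further edges. ♣

The numbers in this construction have $2^{O(h)}J^3$ bits, beyond the length of the initial $U$. Indeed, each stage increases their length by at most a constant factor and an additive $O(J^3)$. The first weight vectors are computed top-down, and the second weight vectors and scale factors bottom-up. The network therefore has length $2^{O(h\log S+J)}$, and it can be built in time $(h+J)^{O(1)}$ with that many processors.

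Suppose now that, for some $d\ge1$ and $1\le\gamma<d+1$, min-cost flow on $\mathcal G_d$ takes polylogarithmic time with $2^{O(\log^\gamma N)}$ processors. Apply (1) to a language in $\mathrm{SC}^k$ with $k>d$. The instance has $\log N=O(\log^{(k+1)/(d+1)}n)$. So the language is decided in polylogarithmic time with
$$2^{O(\log^{\gamma(k+1)/(d+1)}n)}$$
processors. Since $\gamma/(d+1)<1$, this contradicts (H) for large $k$.

The same calculation with $d=1$ applies to the networks of Lemma 2.5, because $h\log S=O(\log n\log\log n)$. We have proved:

**Theorem 2.6** *Assume (H). No polylogarithmic-time algorithm with $2^{O(\log^\gamma N)}$ processors solves min-cost flow*

1. *on $\mathcal G_d$, if $d\ge1$ and $\gamma<d+1$;*
2. *on apex series-parallel graphs, if $\gamma<2$.*

### 2.5 Computing Flow Lists in Parallel

Scale the data to integers. The main tool is a tree contraction whose labels are polyhedra.

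**Lemma 2.7** *Let a directed series-parallel network with $M$ edges be given by a decomposition tree with $O(m)$ leaves, each a bundle of parallel edges, where $m,M\ge2$. Let $\sigma\in\{-1,0,1\}^M$. The polyhedron*
$$\{(\text{value of }f,\ \sigma\cdot f,\ y): f\text{ is a flow},\ y\ge c\cdot f\}$$
*has $M^{O(\log m)}$ vertices, and $M^{O(1)}$ vertices if $\sigma=0$. They can be listed in polylogarithmic time with that many processors, up to a factor polynomial in the length of the numbers.*

**Proof:** In series before the network of each tree node, insert a *guard* edge of cost 0 whose bounds are too wide to matter. A *piece* is the network of a subtree, possibly with the network of a smaller subtree removed. The removed part is the *hole*, and its guard stays in the piece. A flow $f$ of a piece has a value $x$ and sends an amount $z$ across the hole. If there is no hole, $z=0$.

Tree contraction [1] assembles the network from bundles and guards in $O(\log m)$ rounds. Each new piece is the union of two earlier pieces, combined in series, in parallel, or by putting one into the hole of the other. Label a piece by the vertices of
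$$\{(x,z,\sigma\cdot f,y): f\text{ is a flow of the piece},\ y\ge c\cdot f\}.$$

The polyhedron of a union is a linear image of the product of the two polyhedra, cut by at most one linear equation. The dimension is constant. So the new label is found by exhaustive search in polylogarithmic time, with a number of processors polynomial in the sizes of the two labels. Its points are images of vertices of flow polytopes, and hence are integer vectors of polynomial length.

It remains to bound the labels. An *optimal face* of a piece is the set of flows minimizing
$$(c+\lambda\sigma)\cdot f-px+qz$$
for some $(p,q,\lambda)$. Distinct points of a label give distinct optimal faces. We count these first for fixed $\lambda$.

*Fixed $\lambda$.* For each $(p,q)$ select the lexicographically least optimal flow, which is a vertex of the flow polytope. Let $f,f'$ be two selected flows, and put $\Delta=f-f'$.

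No cycle of the piece can be traversed so that $\Delta>0$ on its forward edges and $\Delta<0$ on its backward edges. Otherwise a small flow around the cycle could be subtracted from $f$ or added to $f'$, without changing $x$ or $z$. Optimality would force the cycle to have cost zero under $c+\lambda\sigma$. One of the two changes would then be a lexicographic improvement.

Let $H_1,\dots,H_k$ be the networks attached, in series or in parallel, along the tree path from the top of the piece to the hole. Let $\delta_i$ be the value of $\Delta$ on $H_i$. On $H_i$, the vector $\Delta$ decomposes into paths between the terminals, all in one direction. In a directed series-parallel network, every simple undirected path from source to sink uses its edges forwards [8]. So all nonzero entries of $\Delta$ on $H_i$ have the sign of $\delta_i$. A piece without a hole is treated as a single $H_1$.

Let $\zeta_0$ be the value of $\Delta$ on the whole piece, and $\zeta_i$ its value on the part to which $H_i$ is attached. For a series attachment, $\delta_i=\zeta_{i-1}=\zeta_i$. For a parallel attachment, $\delta_i=\zeta_{i-1}-\zeta_i$.

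Suppose $\zeta_{i-1}<\zeta_i=\dots=\zeta_{j-1}>\zeta_j$ with $\zeta_i>0$. Then $H_i$ and $H_j$ are parallel attachments with $\delta_i<0<\delta_j$. Going forwards through $H_j$ and the series attachments between them, and backwards through $H_i$, gives a forbidden cycle. Hence a term of $\zeta$ that exceeds some earlier term and some later term is at most 0. Symmetrically, a term that is smaller than some earlier term and some later term is at least 0.

Consequently three series attachments cannot have signs $+,-,+$ in order. Neither can three parallel attachments $H_i,H_j,H_{j'}$ with $i<j<j'$, since that would give
$$0\le\min(\zeta_i,\dots,\zeta_{j-1})\le\zeta_{j-1}<\zeta_j\le\max(\zeta_j,\dots,\zeta_{j'-1})\le0 .$$

Divide the edges into two classes by the type of their attachment. As $f$ ranges over the selected flows, the sets $\{e:f(e)=l(e)\}$ shatter no three edges of one class. If they did, the two alternating patterns would give a difference with signs $+,-,+$. The same holds for the sets $\{e:f(e)=u(e)\}$.

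By Sauer's lemma [19], a set system on $O(M)$ points that shatters no triple has $O(M^2)$ members. A vertex of the flow polytope is determined by its tight bounds, so there are $O(M^8)$ selected flows.

The optimal faces for this $\lambda$ are preimages of faces of the lower hull of the points $(x,z,(c+\lambda\sigma)\cdot f)$ in three dimensions. Each vertex of that hull comes from a selected flow. So there are at most $D=M^{O(1)}$ optimal faces for each $\lambda$. This settles the case $\sigma=0$.

*Varying $\lambda$.* The triples $(p,q,\lambda)$ that give a particular optimal face form a convex set. So the face occurs on an interval of values of $\lambda$.

Consider a union of two pieces, each with at most $R$ optimal faces. Use a Lagrange multiplier for the equation coupling them. An optimal face of the union then consists of the compatible pairs of flows from two optimal faces of the pieces, both taken at the same $\lambda$.

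The endpoints of the at most $2R$ intervals cut the line into at most $8R+1$ points and open intervals. Each of these contributes at most $D^2$ pairs of faces. The union therefore has at most $9D^2R$ optimal faces. A bundle or guard has $O(M^2)$, so after $O(\log m)$ rounds the number is $M^{O(\log m)}$. ♣

We claim that, given its decomposition, a network of level $d$ has a flow list of length $2^{O(\log^{d+1}m)}$, computable in polylogarithmic time with $2^{O(\log^{d+1}N)}$ processors. For $d=0$ this is Lemma 2.7 with $\sigma=0$.

Consider a forest composition of level $d\ge1$. By induction, replace each constituent by a bundle of $2^{O(\log^dm)}$ edges with the same cost function, up to a recorded additive constant. Skeleton edges joining $s$ to $t$ can be split off by parallel composition. Add edges with bounds $[0,0]$ so that the forest is a tree and each of its vertices is joined to $t$. Choose $\sigma$ so that $\sigma\cdot f$ is the net flow out of $s$, and then identify $s$ with $t$.

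A rooted tree plus one vertex is series-parallel between the root and that vertex, and we orient the edges accordingly. Its flows of value 0 are exactly the flows of the forest composition. Lemma 2.7, with the first coordinate set to 0, gives the flow list within the claimed bounds. One more application, with $\sigma=0$, handles the series and parallel compositions above the forest compositions. This proves the claim.

We now remove the need for a given decomposition. Below, a bundle of at least two edges counts as 2-connected.

**Lemma 2.8** *Every 2-connected graph in $\mathcal G_d$ has level $d$ for some choice of terminals. Such terminals and a decomposition can be found in NC.*

**Proof:** Let $G$ have level $d$, let $e_0$ be an extra edge between its terminals, and let $H$ be a 2-connected minor of $G+e_0$. We prove two statements by induction on the construction of $G$.

- If $e_0\in H$, then $H-e_0$ has level $d$ between the ends of $e_0$.
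- If $e_0\notin H$, then $H$ has level $d$ for some terminals.

The case of a single edge is clear. Otherwise let $\Sigma$ be the skeleton of the last composition, together with $e_0$. For a series or parallel composition, $\Sigma$ is a triangle or a bundle. If all edges of $H$ lie in one constituent, apply induction to that constituent.

In the remaining case, $H$ arises from a 2-connected minor $\Sigma'$ of $\Sigma$ by substituting the surviving parts of the constituents. Each such part is 2-connected once its terminals are joined by an edge, so by induction it keeps its level. If $\Sigma$ is a triangle or a bundle, so is $\Sigma'$, and both statements follow. For a forest composition, deleting the images of $s$ and $t$ from $\Sigma'$ leaves a forest. These images are the ends of $e_0$ when $e_0\in H$. When $e_0\notin H$, take as terminals any two vertices that include the images. This completes the induction.

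To find a decomposition of $H$, try all pairs $s,t$. Compute the tree of triconnected components [13] of $H+st$, which can be done in NC [9], and root it at the added edge. Accept if two conditions hold:

- each 3-connected component becomes a forest on deleting the ends of its parent edge;
- each path from the root contains at most $d$ such components.

An accepted tree gives a decomposition of level $d$, with its cycles and bundles as the series and parallel compositions.

The pair found in the first part is accepted. The 3-connected components are unique, so they arise by splitting the skeletons of that decomposition further. Consider one arising from a forest skeleton with terminals $s',t'$, and let $uv$ be its parent edge. Suppose $v\notin\{s',t'\}$. The part of the skeleton below $uv$, together with $uv$, would become a forest on deleting $u$. It would then have no $K_4$ minor, which is impossible. Thus $\{u,v\}=\{s',t'\}$. It follows that the component becomes a forest on deleting $u$ and $v$, and that two components from one skeleton are never nested. ♣

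Given any instance on a graph in $\mathcal G_d$, subtract a solution of the conservation constraints that is supported on a spanning forest. If there is none, the instance is infeasible. Otherwise what remains is a min-cost circulation problem, which separates over the blocks of the graph. Loops and bridges are trivial. In any other block, a circulation is a flow of value 0 between the terminals given by Lemma 2.8. This proves:

**Theorem 2.9** *For every fixed $d\ge0$, min-cost flow on $\mathcal G_d$ can be solved in $\log^{O(1)}N$ time with $2^{O(\log^{d+1}N)}$ processors.*

**Remark 1.** An unperturbed price table with $b=J^{d+1}$ has at least $3^b$ distinct slopes and $2^{O(J)}$ edges. So the bound $2^{O(\log^{d+1}m)}$ on flow lists is attained. Under (H), computing a single cost in polylogarithmic time needs the same exponent $d+1$ as writing out the whole list.

**Remark 2.** The hard networks are nonplanar in general, and the proofs say nothing about polynomially bounded data. We prove no upper bound for the whole apex series-parallel class. We also leave open whether min-cost flow on $\mathcal G_d$ lies in SC, which would give a converse to Theorem 2.4.

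The algorithm of Theorem 2.9 yields uniform circuits of polylogarithmic depth, and these can be evaluated in polylogarithmic space [4]. Combining this with Theorem 2.4 gives the main result.

**Theorem 2.10** *Let $d\ge1$, and consider min-cost flow with binary data on the minor-closed class $\mathcal G_d$, whose graphs have treewidth at most three. If the problem is in NC, then $\mathrm{SC}^d\subseteq\mathrm{NC}$. If it is P-hard under logspace reductions, then P ⊆ polyL. Consequently, unless SC ⊆ NC or P ⊆ polyL, it is neither in NC nor P-hard for all sufficiently large $d$.*
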